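# A Classification of the Intrinsic Complexity of Language Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain and Sharma compared learnable classes of languages by means of weak and strong reductions. We classify all countable learnable classes under weak reduction when the reductions may consult an oracle, so that only the information in the data matters.

A class either is complete or has its degree determined by a countable ordinal and a finite term in a small programming language. The comparison of terms is decidable. The degrees consist of $\omega_1$ consecutive copies of one countable partial order, followed by the complete degree. A new copy begins whenever the ordinal that measures mind change complexity reaches a multiple of $\omega^\omega$. There are no infinite antichains or descending chains, so every property preserved downward by weak reduction is characterized by finitely many forbidden classes. No such classification exists for strong reduction, even for classes learnable with one mind change.

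## 1 Introduction

This paper asks in how many essentially different ways a collection of languages can be hard to learn from positive data. Following Freivalds, Kinber, and Smith [8], Jain and Sharma [13] measured hardness by reductions between learning problems. Their basic examples were these.

*SINGLE*, the class of singleton languages.

*COINIT*, the class of languages $\{x \mid x\ge n\}$.

*FIN*, the class of finite languages.

Under weak reduction the three classes increase strictly in difficulty, and *FIN* is complete. The pattern languages and Wiehagen's self-referential class, which look quite different from one another, are both equivalent to *COINIT*. This suggests that the difficulty of a class depends on far less than its definition.

To see what it might depend on, consider an adversary who forces a learner through a sequence of answers. For *SINGLE*, the adversary names one arbitrary answer. For *COINIT*, he first commits to a number $p$ and a set $S$ of at most $p$ answers, and then names an answer from $S$ at most $p$ times. We write these two behaviors as

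$$\sum_v v \qquad\text{and}\qquad \sum_p\ \sum_{S:p}\Big(\sum_{v:S}v\Big)^p .$$

Our main result is that finite programs of this kind account for every learning problem, apart from a transfinite repetition. A learnable class with no ordinal mind change bound is complete. Every other class has a complete invariant $(\lambda,t)$, where $\lambda$ is a multiple of $\omega^\omega$ and $t$ is a term like the two above. Invariants are compared lexicographically, and the comparison of terms is a decidable well-quasi-order.

Throughout, reductions may use an oracle. This is necessary: with computable reductions, even the subclasses of *SINGLE* contain an infinite antichain, for reasons unrelated to learning (Proposition 3). The nonreducibility proofs in [13] never use the computability of the operators, so they remain valid in our setting.

We now turn to earlier work. Jain and Sharma [14] embedded every finite acyclic graph in the computable degrees. Jain, Kinber, and Wiehagen [12] characterized the complete degrees and several hierarchies built from basic classes. Ordinal mind change bounds for languages were studied by Ambainis, Jain, and Sharma [1]. Luo and Schulte [16] identified them with Cantor–Bendixson ranks, and de Brecht and Yamamoto [5] developed the topology of classes and reductions. The elementary facts in Section 3 belong to this line of work, and we claim no novelty for them.

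The closest classifications that we know come from descriptive set theory. Labeled forests classify limit problems with a fixed finite set of answers; see Selivanov's survey [18]. Carroy and Pequignot [4] proved a well-quasi-ordering theorem for continuous functions by finding finitely many generators at each rank. Identification generally has infinitely many answers, and the answer depends discontinuously on the text. Moreover, different histories can lead to the same answer, and a reduction must respect these coincidences. Controlling them is the main difficulty here.

We borrow several methods. The minimal bad sequence argument is due to Nash-Williams [17], and our treatment of fixed names in it is suggested by the theory of Noetherian spaces [9]. The use of loops to describe limits follows the description of downward closed sets of trees by regular expressions [10]. Replacing counters by a condition on infinite plays is a technique from limitedness problems [2].

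Section 2 fixes notation, and Section 3 puts weak reduction in topological form. Section 4 states and proves the classification.

## 2 Notation and Preliminaries

$N$ is the set of natural numbers and $N^+=N-\{0\}$. A *language* is any subset of $N$, and a *class* is a countable set of languages. We use $X,Y$ for classes and $x,y$ for their members.

A *text* for $x$ is an infinite sequence over $N\cup\{\#\}$ whose *content*, the set of numbers occurring in it, is $x$. *Grammars* are indices in a fixed enumeration containing the languages under discussion. For r.e. languages the usual indices will do. A class is *identifiable* if some function from finite sequences to grammars converges to a correct grammar on every text for every member. The function need not be computable.

A class $X$ carries the topology with basic open sets $[D]=\{x\in X\mid D\subseteq x\}$, for finite $D$. Let $X^{(\alpha)}$ be the result of removing isolated points $\alpha$ times, taking intersections at limits. The class is *scattered* if some $X^{(\alpha)}$ is empty. The least such $\alpha$ is its *height* $\mathrm{ht}(X)$. The members of $X^{(\alpha)}-X^{(\alpha+1)}$ have *rank* $\alpha$.

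In a scattered class, the points of rank less than a given ordinal form an open set. So does a point $x$ together with all points of smaller rank. Every neighborhood of $x$ contains points of each smaller rank. A class is identifiable with ordinal mind change bound $\alpha$ just in case its height is at most $\alpha+1$ [16]. In particular, scattered classes are identifiable.

A quasi-order is a *well-quasi-order* (wqo) if every infinite sequence has entries $q_i\le q_j$ with $i<j$. We use the following standard facts [7, 11].

- Every infinite sequence in a wqo has a nondecreasing infinite subsequence.
- Every wqo is a finite union of directed subsets.
- Finite products of wqos are wqos. So are the finite subsets of a wqo, where $A\le B$ means that each member of $A$ is below a member of $B$.

We also use the infinite sunflower lemma [6]: an infinite family of finite sets of bounded size has an infinite subfamily whose pairwise intersections are all equal.

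## 3 Weak Reductions with Oracles

An *operator* is a map on finite sequences that preserves the prefix relation and sends each infinite sequence, in the limit, to an infinite sequence. It need not be computable; equivalently, it is computable in some oracle.

**Definition 1** (after [13]) $X\le_w Y$ just in case there are operators $\Theta,\Psi$ such that, for every text $T$ for a member of $X$,

(a) $\Theta(T)$ is a text for a member of $Y$, and

(b) $\Psi$ maps every sequence converging to a grammar for the content of $\Theta(T)$ to a sequence converging to a grammar for the content of $T$.

The reduction is *strong* if the content of $\Theta(T)$ depends only on that of $T$. The *weak degrees* are the classes of mutual $\le_w$-reducibility.

A partial map $f$ from $Y$ to $X$ is *open* if $f(U)$ is open for every open $U\subseteq Y$. Continuity is not required.

**Proposition 1** *Let $X$ be identifiable. Then $X\le_w Y$ iff there is an open partial map from $Y$ onto $X$.*

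PROOF. Given a reduction, put $f(y)=x$ if $\Theta$ maps some text for $x$ to a text for $y$. By (b), this is a function, and it is onto. Suppose $T$ witnesses $f(y)=x$ and $y\in[D]$. Take a prefix $\sigma$ of $T$ such that $D\subseteq\mathrm{content}(\Theta(\sigma))$. Every member of $[\mathrm{content}(\sigma)]$ has a text extending $\sigma$, so it lies in $f([D])$. Thus $f$ is open.

Conversely, let $f$ be given and let $\mathbf M$ identify $X$. We may assume that $\mathbf M$ always conjectures a member of $X$ containing the data. The operator $\Theta$ maintains the invariant
$$[\mathrm{content}(\sigma)]\subseteq f([D]),$$
where $\sigma$ is its input and $D$ is the content of its output so far. Whenever $\mathbf M$ makes a new conjecture $x$, the invariant allows $\Theta$ to select $y\in[D]$ with $f(y)=x$. At each step, $\Theta$ outputs the least element of $y-D$ if there is one and the invariant is preserved. Otherwise it outputs $\#$.

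On a text for $x$, the selected $y$ stabilizes. By openness, all its elements are eventually output. Let $\Psi$ replace each grammar for $y$ by a fixed grammar for $f(y)$. ∎

**Lemma 1** *If $f$ is an open partial map from $Y$ to $X$, then $f^{-1}(X^{(\alpha)})\subseteq Y^{(\alpha)}$ for every $\alpha$.*

PROOF. Use induction; limit steps are immediate. If $f(y)\in X^{(\alpha+1)}$, the image of each neighborhood of $y$ contains another point of $X^{(\alpha)}$. So the neighborhood contains another point of $Y^{(\alpha)}$. ∎

**Proposition 2** *If $Y$ is not scattered, every identifiable class $X$ satisfies $X\le_w Y$.*

PROOF. Assume $X\neq\emptyset$. Take a nonempty subspace $Y'$ without isolated points. Its nonempty open sets are infinite, since an inclusion-maximal member of a finite open set is isolated. Hence we can define $f:Y'\to X$ so that every nonempty basic open set is mapped onto $X$. Apply Proposition 1. ∎

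## 4 Results

Section 4.1 states the classification. Section 4.2 reduces it to heights below $\omega^\omega$. Sections 4.3 to 4.5 show that countable joins of terms of bounded height can be expressed by single terms. Section 4.6 uses this to describe classes, and Section 4.7 gives the decision procedure. Section 4.8 completes the proof and draws consequences.

### 4.1 The Classification

A *diagram* is a countable set of nodes, colored by natural numbers, with a well-founded strict partial order called "below". Its *height* is the height of this order.

A *simulation* of $F$ in $G$ is a relation between their nodes with two properties. Related nodes have the same color. If $x$ is related to $y$, then every node below $x$ is related to some node below $y$. Write $F\le G$ if some simulation relates every node of $F$ to a node of $G$. Write $F\equiv G$ if also $G\le F$.

The *sum* of diagrams is their disjoint union, and is their least upper bound. The *product* $F\cdot G$ places all of $G$ below all of $F$. The product is associative and monotone, and $F,G\le F\cdot G$. For a nonempty family,
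$$\Big(\sum_iF_i\Big)\cdot G\equiv\sum_i(F_i\cdot G).$$

**Definition 2** There are three kinds of variables. *Counters* $p$ take values in $N^+$. *Set variables* $S$ take finite subsets of $N$ as values. *Atoms* $v$ take values in $N\cup\{\bot\}$. *Terms* are generated by
$$t::=0\ \mid\ v\ \mid\ t+t\ \mid\ t\cdot t\ \mid\ t^p\ \mid\ \sum_p t\ \mid\ \sum_{S:p}t\ \mid\ \sum_{v:R}t,$$
where $R$, the *range* of $v$, is a finite set of set variables.

Under a valuation $E$, a term denotes a diagram $t[E]$ as follows.

- $0$ denotes the empty diagram.
- $v$ denotes one node with color $E(v)$, or the empty diagram if $E(v)=\bot$.
- $+$ and $\cdot$ denote sum and product, and the *loop* $t^p$ denotes a $p$-fold product.
- The three binders denote sums, respectively over all $p\in N^+$, all $S$ with $|S|\le p$, and all $v\in\{\bot\}\cup\bigcap R$. Here $\bigcap\emptyset=N$.

We write $\sum_\Delta$ for a finite list of binders and $|t|$ for the number of nodes in the syntax tree of $t$. Denotations are monotone under increasing counters, enlarging sets, and replacing $\bot$ by a number.

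**Definition 3** A term is *plain* if its only free variables are atoms. For plain terms, $t\sqsubseteq r$ just in case, when the free atoms of $t$ receive distinct numbers, one can assign numbers to the free atoms of $r$ so that the diagram of $t$ is $\le$ that of $r$.

The choice of distinct numbers is immaterial, since colors can be permuted. For scattered $X$, let $\lambda(X)$ be the largest ordinal of the form $\omega^\omega\cdot\mu$ that is at most $\mathrm{ht}(X)$.

**Theorem 1** *Every identifiable class that is not scattered is weakly equivalent to FIN, and lies strictly above all scattered classes. To every scattered class $X$ one can assign a plain term $t(X)$ so that, for scattered $X$ and $Y$,*
$$X\le_wY\iff \lambda(X)<\lambda(Y)\ \text{ or }\ \big[\lambda(X)=\lambda(Y)\text{ and }t(X)\sqsubseteq t(Y)\big].$$
*The relation $\sqsubseteq$ is a decidable well-quasi-order.*

### 4.2 Periodicity

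**Theorem 2** *Let $X,Y$ be scattered, and let $\lambda$ be a countable multiple of $\omega^\omega$.*

(a) *If $\omega\cdot\mathrm{ht}(X)\le\mathrm{ht}(Y)$, then $X\le_wY$.*

(b) *If both heights are at least $\lambda$, then $X\le_wY$ iff $X^{(\lambda)}\le_wY^{(\lambda)}$.*

(c) *$X$ is homeomorphic to $Z^{(\lambda)}$ for some scattered class $Z$ of height at least $\lambda$.*

PROOF. For $\gamma<\mathrm{ht}(X)$, list the points of rank $\gamma$ as $x_{\gamma,0},x_{\gamma,1},\dots$, allowing repetitions. Put $h(y)=x_{\gamma,n}$ when $y$ has rank $\omega\cdot\gamma+n$. The image of a neighborhood of such a $y$ contains $h(y)$ and all points of rank below $\gamma$. So $h$ is open, which proves (a).

For (b), an open map onto $X$ restricts to an open map from the preimage of $X^{(\lambda)}$ onto $X^{(\lambda)}$. By Lemma 1, this preimage lies in $Y^{(\lambda)}$.

Conversely, extend an open map from $Y^{(\lambda)}$ onto $X^{(\lambda)}$ by using $h$ at ranks below $\lambda$. Since $\omega\cdot\lambda=\lambda$, these ranks are mapped onto $X-X^{(\lambda)}$. The image of a neighborhood of a point of $Y^{(\lambda)}$ contains all of $X-X^{(\lambda)}$. Hence the extension is open and onto.

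For (c), assume $\lambda>0$ and take a bijection $o$ from the odd numbers to $\lambda$. For $\beta<\lambda$, let $z_\beta$ consist of all even numbers and all odd $n$ with $o(n)\ge\beta$. Let $Z$ consist of the $z_\beta$ and the languages $\{2n\mid n\in x\}$, for $x\in X$. Then $z_\beta$ has rank $\beta$, and every neighborhood of a language of the second kind contains every $z_\beta$. ∎

### 4.3 Timed Terms

To work under binders, we record when each variable was chosen. For a set we also record when the bound on its size was chosen.

Reserve counters $p_\tau$ and set variables $S_{\tau,\pi}$ for countable ordinals $\pi\le\tau$. Their *time* is $\tau$. A *type* with time $\tau$ is a pair $(\tau,R)$, where $R$ is a finite set of reserved set variables of time at most $\tau$. In a *timed term*, all free counters and set variables are reserved, and each free atom has a type. Free atoms are named by natural numbers.

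An *environment* is a valuation satisfying these conditions:

- $p_\tau$ and $S_{\tau,\pi}$ are nondecreasing in each subscript;
- $|S_{\tau,\pi}|\le p_\pi$;
- an atom of type $(\tau,R)$ has its value in $\{\bot\}\cup\bigcap R$.

Put $(\tau,R)\le(\tau',R')$ if $\tau\le\tau'$ and every $S_{\alpha',\beta'}\in R'$ has some $S_{\alpha,\beta}\in R$ with $\alpha\le\alpha'$ and $\beta\le\beta'$. A value legal for a type is then legal for every larger type.

Types form a wqo. Indeed, the pairs of countable ordinals that lie above no subscript pair from $R$ form a finite union of rectangles $\alpha\times\beta$, with $\alpha,\beta\le\omega_1$. The condition on $R$ and $R'$ is inclusion of these unions.

An *expression* is a monotone map from environments to diagrams. Timed terms are expressions. A *growth function* is a nondecreasing $g:N^+\to N^+$ with $g(n)\ge n$. The environment $gE$ results from applying $g$ to every counter value. Write
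$$Z\preceq Z'\iff(\exists g)(\forall E)\big[Z[E]\le Z'[gE]\big],$$
and write $\approx$ for the associated equivalence. The relation $\preceq$ is transitive and is preserved by $+$, products, and loops.

**Definition 4** Let $t=\sum_\Delta s$ be timed, and let $\tau>0$ exceed the times of its free variables. The *opening* $t^\circ$ at time $\tau$ is obtained from $s$ by treating the binders of $\Delta$ in order.

(a) A counter becomes $p_\tau$.

(b) A set variable whose bound is now $p_\pi$ becomes $S_{\tau,\pi}$.

(c) An atom whose range is now $R$ becomes a new free atom of type $(\tau,R\cup\{S_{\tau,0}\})$.

**Lemma 2** *For every environment, $t^\circ[E]\le t[E]$. If $t^\circ\preceq Z$ and $Z$ depends only on variables of time less than $\tau$, then $t\preceq Z$.*

PROOF. An environment supplies legal values for the binders in $\Delta$. This proves the first claim.

For the second, take $E$ and any legal values for the $m$ binders of $\Delta$. Form $E'$ as follows. Raise the counters of time at least $\tau$, where necessary, to the largest chosen counter value. Then multiply every counter by $m+1$. For $\alpha\ge\tau$, add to $S_{\alpha,\pi}$ the numbers chosen for atoms, and the chosen sets that became $S_{\tau,\pi'}$ with $\pi'\le\pi$. Give the new atoms their chosen values.

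Then $E'$ is an environment, and the chosen summand of $t[E]$ is at most $t^\circ[E']$. If $g$ witnesses $t^\circ\preceq Z$, this is at most $Z[gE']=Z[g'E]$, where $g'(n)=g((m+1)n)$. The function $g'$ does not depend on $E$ or on the summand. ∎

### 4.4 A Well-Quasi-Order on Terms

Let $t,r$ be timed terms, each with its own typing. Let $\psi$ be a partial map from the free atoms of $r$ to those of $t$, such that the type of $\psi(w)$ is at most that of $w$. Given an environment $E$ for $t$, let $E^\psi$ give $w$ the value $E(\psi(w))$, or $\bot$ if $\psi(w)$ is undefined. Counters and sets keep their values.

**Definition 5** Such a map $\psi$ is a *witness from $t$ to $r$* if $|\mathrm{dom}\,\psi|\le|t|$ and, for some $g$, we have $t[E]\le r[gE^\psi]$ for all $E$.

Let $\mathrm{id}_k$ be the identity on $\{0,\dots,k-1\}$. An infinite sequence of pairs $(t_i,k_i)$ is *bad* if there are no $i<j$ and witness $\psi$ from $t_i$ to $t_j$ that agrees with $\mathrm{id}_{k_i}$ wherever both are defined.

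We will show that bad sequences do not exist. The obstacle is that witnesses for two subterms may disagree on a shared atom. The next definitions isolate a finite set of atoms outside which witnesses can be kept apart.

Fix a nonprincipal ultrafilter on $N$. *Almost all* refers to it. Let $N^*\supseteq N$ be the ultrapower. Represent each $c\in N^*$ by a sequence $(c_n)$, constant when $c\in N$.

**Definition 6** Let $(s_n)$ be a sequence of timed terms. The maps below are finite partial maps from $N^*$ to $N$.

(a) $\psi$ is a *limit witness* for $s_i$ if $c_j\mapsto\psi(c)$ is a witness from $s_i$ to $s_j$ for almost all $j$.

(b) $\varphi$ is *sufficient* for $s_i$ if, for every finite $F\subseteq N^*$, some limit witness $\psi$ for $s_i$ satisfies $\psi{\restriction}F\subseteq\varphi$.

(c) A finite $K\subseteq N^*$ is a *kernel* if, for almost all $i$, the map $\kappa_{K,i}:c\mapsto c_i$ on $K$ is sufficient for $s_i$.

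Limit witnesses are sufficient, extensions of sufficient maps are sufficient, and finite supersets of kernels are kernels. Because witnesses from $s_i$ have bounded size, any choice of such witnesses for almost all $j$ determines a limit witness.

**Lemma 3** *For each $i$ there is a finite $C_i\subseteq N^*$ such that $\psi{\restriction}C_i$ is sufficient for every limit witness $\psi$ for $s_i$.*

PROOF. Consider the minimal sufficient maps that are contained in limit witnesses. They have size at most $|s_i|$ and take values in a fixed finite set. It is enough to show that there are finitely many, and to let $C_i$ be the union of their domains.

Otherwise infinitely many of them have a common pairwise intersection $\varphi_0$. For every finite $F$, one of these maps $\varphi$ satisfies $\varphi{\restriction}F\subseteq\varphi_0$. So $\varphi_0$ is sufficient, contrary to minimality. ∎

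**Lemma 4** *Suppose $(s_n)$ has no kernel and $\mathrm{id}_k$ is not sufficient for $s_i$. Then there are $i=j_0<j_1<\cdots$ and a bad sequence $(s'_l,k'_l)$, where $s'_l$ results from $s_{j_l}$ by a permutation of atom names that fixes $0,\dots,k-1$.*

PROOF. Put $K_0=\{0,\dots,k-1\}$, $K_{l+1}=K_l\cup C_{j_l}$, and $k'_l=|K_{l+1}|$. Number the elements of these sets $0,1,2,\dots$ in order of appearance, with the elements of $K_0$ numbering themselves.

For $l\ge1$, choose $j=j_l>j_{l-1}$ so that:

1. $\kappa_{K_l,j}$ is injective and is not sufficient for $s_j$;
2. for every $h<l$ and every witness $\psi$ from $s_{j_h}$ to $s_j$, the partial map $c\mapsto\psi(c_j)$ on $K_{h+1}$ is sufficient for $s_{j_h}$.

Condition 1 holds for almost all $j$, because $K_l$ is not a kernel. So does condition 2, since otherwise the counterexamples would determine a limit witness contradicting Lemma 3. Condition 1 also holds for $l=0$, by hypothesis.

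To obtain $s'_l$, rename $c_{j_l}$ to the number of $c$, for each $c\in K_l$. Give all other free atoms names at least $k'_l$.

Suppose $h<l$ and a witness from $s'_h$ to $s'_l$ agrees with $\mathrm{id}_{k'_h}$. After the renaming is undone, the map in condition 2 is contained in $\kappa_{K_h,j_h}$. The latter is therefore sufficient, contradicting condition 1. ∎

**Theorem 3** *There is no bad sequence.*

PROOF. Otherwise choose a bad sequence $(t_i,k_i)$ in which each $|t_i|$ is least possible, given the preceding entries. No $t_i$ is $0$.

A *part* of a term is an argument of its outermost sum, product, or loop, or an opening of its outermost binder. A witness to a part restricts to a witness to the whole term, by Lemma 2 in the binder case. Put $m_i=\max(k_0,\dots,k_i)$. Then:

$(*)$ No bad sequence consists of parts of $t_{j_0},t_{j_1},\dots$, with $j_0<j_1<\cdots$, renamed by permutations fixing all numbers below $m_{j_0}$.

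Indeed, putting the first $j_0$ original entries in front of such a sequence would give a bad sequence contradicting minimality.

Almost all $t_n$ have the same outermost constructor. We consider the possibilities.

*Atoms.* Pass to a subsequence on which the types are nondecreasing and the names are constant or strictly increasing. For fixed $i$ and large $j$, mapping the atom $t_j$ to the atom $t_i$ contradicts badness.

*Loops.* Pass to a subsequence on which the times of the loop counters are nondecreasing. By $(*)$, the sequence of bodies, with the same $k_n$, is not bad. A witness between bodies is also a witness between the loops.

*Binders.* Open the terms at a single time $\tau$ above the times of all their free variables. By $(*)$, there is a witness $\psi$ from some $t_i^\circ$ to a later $t_j^\circ$ that agrees with $\mathrm{id}_{k_i}$. Since $\psi$ respects types, its restriction $\psi'$ to the free atoms of $t_j$ takes values among those of $t_i$. Apply Lemma 2 with $Z[E]=t_j[E^{\psi'}]$. It shows that $\psi'$ is a witness from $t_i$ to $t_j$.

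*Sums and products.* Write $t_n=a_n+b_n$ or $t_n=a_n\cdot b_n$, and put $a_n=b_n=0$ at the remaining indices. By Lemma 4 and $(*)$, either $(a_n)$ has a kernel or $\mathrm{id}_{m_i}$ is sufficient for $a_i$ for almost all $i$. The same holds for $(b_n)$.

So there is a finite $K$ such that, for almost all $i$,
$$\varphi=\mathrm{id}_{m_i}\cup\kappa_{K,i}$$
is a function sufficient for both $a_i$ and $b_i$. Fix such an $i$. Choose a limit witness $\psi$ for $a_i$ using $F=\mathrm{dom}\,\varphi$. Then choose $\psi'$ for $b_i$ using $F=\mathrm{dom}\,\varphi\cup\mathrm{dom}\,\psi$.

The union $\psi\cup\psi'$ is a function, agrees with $\mathrm{id}_{m_i}$, and has size at most $|t_i|$. For almost all $j$ it gives a witness from $t_i$ to $t_j$ contradicting badness. ∎

**Corollary 1**

(a) *Every sequence $(s_n)$ of timed terms has a kernel.*

(b) *For such a sequence there is a finite $K\subseteq N$ with the following property. For almost all $i$ and every finite $F\subseteq N$, there are arbitrarily large $j$ and witnesses $\psi$ from $s_i$ to $s_j$ such that $\psi{\restriction}F$ is contained in the identity on $K$.*

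(c) *The timed terms whose free atoms lie in a fixed finite set of typed atoms form a wqo under $\preceq$.*

(d) *The relation $\sqsubseteq$ is a wqo.*

PROOF. If there were no kernel, the empty map would be insufficient for some $s_i$, and Lemma 4 would give a bad sequence. This proves (a). For (b), intersect a kernel with $N$. For (c), take each $k_i$ larger than all the atom names. For (d), give all free atoms type $(0,\emptyset)$. ∎

### 4.5 Joins of Terms

In this subsection all times are finite. A term is *flat* if it contains no product symbol; loops are allowed. The *layered* terms are generated from $0$ by sums, binders, and products $a\cdot t$ with $a$ flat and $t$ layered.

A *series of level $\tau$ over $V$* is a countable set $\mathcal T$ of timed terms whose free variables have time at most $\tau$ and whose free atoms lie in the finite typed set $V$. Enumerate it as $t_0,t_1,\dots$, padding with $0$ if necessary, and define
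$$\Big(\bigvee\mathcal T\Big)[E]=\sum_{n\le E(p_0)}t_n[E].$$

**Lemma 5** *To prove $Z\preceq Z'$, it is enough to find a growth function separately for each value of $p_0$. Consequently, $\bigvee\mathcal T$ is a least upper bound of $\mathcal T$ under $\preceq$.*

PROOF. If $g_q$ works when $p_0=q$, use $g(n)=\max_{q\le n}g_q(n)$. This works because all counters are at least $p_0$. For fixed $p_0$, the join is a finite sum of members. Conversely, $t_n\preceq\bigvee\mathcal T$ by adding $n$ to every counter. ∎

A series is *bounded* if, for some $m\in N$, its join has height below $\omega^m$ in every environment. A flat (layered) series is *representable* if its join is $\approx$ to a flat (layered) term of the same level and over the same $V$.

Our aim is to represent every bounded series. By Corollary 1(c), a series is a finite union of directed sets, each of which has a cofinal nondecreasing sequence. Hence:

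$(\dagger)$ A series that is not representable contains a $\preceq$-nondecreasing sequence that is not representable.

The next lemma moves the join of such a sequence inside one constructor.

**Lemma 6** *Let $f_0\preceq f_1\preceq\cdots$ have level $\tau$ over $V$. Suppose $f_n=\sum_{\Delta_n}r_n$ has opening $a_n\cdot b_n$ at time $\tau+1$, with $a_n$ flat and $b_n$ layered. After renaming the new atoms, there are a flat series $\mathcal A$ and a layered series $\mathcal B$, of level $\tau+1$ over a finite $V'\supseteq V$, such that:*

(a) $a_n\preceq\bigvee\mathcal A$ *and* $b_n\preceq\bigvee\mathcal B$ *for almost all $n$;*

(b) $(\bigvee\mathcal A)\cdot(\bigvee\mathcal B)\preceq\bigvee_nf_n$;

(c) *if $\mathcal A$ and $\mathcal B$ are representable, so is $\{f_n\}$.*

*The same holds for flat openings $a_n^{p_\pi}$ with $\pi$ fixed, using only $\mathcal A$ and the expression $(\bigvee\mathcal A)^{p_\pi}$.*

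PROOF. Take a common kernel $K$ of $(a_n)$ and $(b_n)$. We may discard an element $c\notin V$ unless $c_n$ is a new atom for almost all $n$, since otherwise $c$ occurs in no limit witness. There are finitely many types of time $\tau+1$. So, by renaming the new atoms, we may make each remaining $c$ a fixed atom of fixed type.

Put $V'=V\cup K$. For almost all $n$, the typing agrees with that of $V'$, and the identity on $V'$ is sufficient for $a_n$ and $b_n$. We use only these indices.

Let $\bar a_n$ result from $a_n$ by binding every free atom outside $V'$, with the range given by its type. Define $\bar b_n$ likewise. Put $\mathcal A=\{\bar a_n\}$ and $\mathcal B=\{\bar b_n\}$. Then (a) is immediate.

For (b), fix $p_0=q$. Each atom just bound has $S_{\tau+1,0}$ in its range, so it has at most $q$ numerical values. Specify a value by an index in $\{0,\dots,q\}$. Index $e>0$ means the $e$-th smallest legal number, if there is one. In all other cases the value is $\bot$.

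The two joins are thus equivalent to finite sums of *instances*. An instance is one of the terms $a_n$ or $b_n$ together with indices for its atoms outside $V'$. The list of instances depends only on $q$.

By sufficiency, we can successively choose a limit witness for each instance, so that all agree with the identity on $V'$ and their domains are disjoint outside $V'$. For almost all $j$, these give witnesses to $a_j$ or $b_j$ with the same two properties. Fix such a $j$ and a growth function $g$ that works for all of them.

Given $E$ with $p_0=q$, extend it to an environment $E'$ for the opening of $f_j$. If $w\notin V'$ lies in the domain of the witness $\psi$ for some instance, give $w$ the value that $\psi(w)$ has in that instance. Give the other new atoms outside $V'$ the value $\bot$. These values are legal because witnesses respect types. Then
$$\Big(\bigvee\mathcal A\Big)[E]\le a_j[gE'],\qquad \Big(\bigvee\mathcal B\Big)[E]\le b_j[gE'].$$
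By Lemma 2, the product is at most $f_j[gE]$. Lemma 5 gives (b).

For (c), let $u$ be the product of representing terms. In $u$, bind $p_{\tau+1}$, then each $S_{\tau+1,\pi}$ with bound $p_\pi$, and then the atoms of $V'-V$ with their ranges. The resulting term $u'$ has opening $u$. By (b) and Lemma 2, $u'\preceq\bigvee_nf_n$. By (a) and Lemma 2, $f_n\preceq u'$ for almost all $n$, and hence for all $n$.

For loops the proof is the same, with $b_n$ omitted. ∎

**Theorem 4** *Every bounded flat series is representable.*

PROOF. Suppose $\mathcal S_0$ is a counterexample of level $\tau$. We construct nonrepresentable flat series $\mathcal S_k$ of level $\tau+k$, and numbers $\pi_0<\pi_1<\cdots$, such that
$$\Big(\bigvee\mathcal S_{k+1}\Big)^{p_{\pi_k}}\preceq\bigvee\mathcal S_k.\tag{1}$$

Each member of $\mathcal S_k$ is equivalent to a finite sum of terms $\sum_\Delta v$ and $\sum_\Delta a^p$, where $a^p$ is an outermost loop. By Lemma 2, the terms of the first kind fall into finitely many $\approx$-classes. So $(\dagger)$ gives a nonrepresentable nondecreasing sequence of terms of the second kind. Pass to a subsequence whose openings all have the same loop counter $p_{\pi_k}$. Lemma 6 gives a series $\mathcal A$.

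From each $a\in\mathcal A$ obtain $a'$ by repeatedly replacing an outermost loop by its body, as long as its counter is among $p_0,\dots,p_{\pi_k}$. Structural induction gives
$$a'[E]\le a[E]\le a'[E]^{\,n},\qquad\text{where } n=E(p_{\pi_k})^{|a|}.$$
Thus $a'\preceq a\preceq(a')^{p_{\pi_k}}$. Put $\mathcal S_{k+1}=\{a'\mid a\in\mathcal A\}$. Since growth functions can square a counter,
$$\Big(\bigvee\mathcal S_{k+1}\Big)^{p_{\pi_k}}\approx\Big(\bigvee\mathcal A\Big)^{p_{\pi_k}}.$$
This gives (1). If $\mathcal S_{k+1}$ were representable, the right side would be equivalent to a flat term $u$, and the proof of Lemma 6(c) would represent our sequence. So it is not representable.

Each outermost loop in $\mathcal S_{k+1}$ has a bound counter or a counter of time greater than $\pi_k$. Hence the next step yields $\pi_{k+1}>\pi_k$.

We claim that, for all $m$ and $k$, the join of $\mathcal S_k$ has height at least $\omega^m$ in some environment. For $m=0$, this holds because the join is not equivalent to $0$.

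For the induction step, choose $l\ge k$ with $\pi_l>\tau+k$. By (1),
$$\Big(\bigvee\mathcal S_{l+1}\Big)^{p_{\pi_l}}\preceq\bigvee\mathcal S_k.$$
Start with an environment in which the join of $\mathcal S_{l+1}$ has height at least $\omega^m$. Raise all counters of time at least $\pi_l$ to at least $n$. The left side then has height at least $\omega^m\cdot n$. The right side, evaluated with the fixed growth function, does not depend on $n$. So its height is at least $\omega^{m+1}$.

The claim contradicts the boundedness of $\mathcal S_0$. ∎

**Theorem 5** *Every bounded layered series is representable.*

PROOF. Let $\mathcal T$ be a counterexample of level $\tau$, and put $Z=\bigvee\mathcal T$. We first obtain another counterexample of level $\tau+1$.

Consider an occurrence of a product $a\cdot b$ in a member of $\mathcal T$, and let $\Delta$ list all the binders above it. Then $\sum_\Delta a\cdot b\preceq Z$. Call the occurrence *absorbed* if
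$$\Big(\sum_\Delta a\Big)\cdot Z\preceq Z.$$
Let $J$ be the join of the terms $\sum_\Delta a$ over all absorbed occurrences. Let $\mathcal F$ consist of the terms $\sum_\Delta a\cdot b$ for the outermost occurrences that are not absorbed.

By Lemma 5, $J\cdot Z\preceq Z$. Iterating and using Lemma 5 again gives $J^{p_0}\cdot Z\preceq Z$.

For $t\in\mathcal T$, let $I$ and $F$ be the finite sums of its contributions to $J$ and to $\mathcal F$. Consider a layered subterm $s$ of $t$ that is not strictly inside an unabsorbed product. Induction shows that, for all values of the binders above it, its diagram is at most that of $I^{|s|}\cdot F$. Taking $s=t$, we obtain
$$Z\approx J^{p_0}\cdot\bigvee\mathcal F.$$
Theorem 4 represents $J$, so $\mathcal F$ is not representable.

Apply $(\dagger)$ and Lemma 6 to $\mathcal F$. The resulting series $\mathcal A$ and $\mathcal B$ are bounded. Since $\mathcal A$ is representable, $\mathcal B$ is a new counterexample. Let $a$ be one of the terms $a_n$ in Lemma 6(a). Then $a\cdot\bigvee\mathcal B\preceq Z$.

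The term $a$ comes from an unabsorbed occurrence. By Lemma 5, absorption already fails with some finite sum $d$ of members of $\mathcal T$ in place of the factor $Z$. By Lemma 2, $a\cdot d\not\preceq Z$.

Repeat this construction, always using fresh names for new atoms. We obtain joins $Z_k$, terms $a_k,d_k$, and increasing finite sets $W_k$ of typed atoms such that
$$a_k\cdot Z_{k+1}\preceq Z_k,\qquad d_k\preceq Z_k,\qquad a_k\cdot d_k\not\preceq Z_k.\tag{2}$$
The free atoms of $Z_k$ and $d_k$ lie in $W_k$, and those of $a_k$ lie in $W_{k+1}$. In particular,
$$a_l\cdot d_m\preceq Z_k\qquad\text{whenever } k<l<m.\tag{3}$$

Apply Corollary 1(b) to $(a_k)$ and to $(d_k)$. Let $K$ be the finite set obtained for $(d_k)$, and choose an index $k$ that works for both sequences. Take a witness $\psi$ from $a_k$ to some $a_l$, with $l>k$, using $F=W_k\cup K$. Then take a witness $\psi'$ from $d_k$ to some $d_m$, with $m>l$, using $F=W_{l+1}$.

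The domains of $\psi$ and $\psi'$ can meet only in $K$, where both maps are the identity. Both also agree with the identity on $W_k$. Let $\theta$ be their union with that identity. By (3), there are growth functions $g,g'$ such that, for all $E$,
$$(a_k\cdot d_k)[E]\le(a_l\cdot d_m)[gE^\theta]\le Z_k[g'E^\theta]=Z_k[g'E].$$
This contradicts (2). ∎

### 4.6 Describing a Class by a Term

Let $X$ be scattered. Name its members by distinct natural numbers, so that they can serve as atoms of type $(0,\emptyset)$. A function $\chi\in N^N$ then both colors $X$ and gives values to atoms.

For each $x$, choose a decreasing base of open neighborhoods in which every other point has smaller rank. Let $B_n(x)$ be the $n$-th neighborhood with $x$ removed. This set is open. For a node $x$ of a diagram, let every $B_n(x)$ be the set of nodes below $x$.

Simulation now extends to colored classes. Related points $x,y$ must have the same color, and for every $n$ there must be an $m$ such that each point of $B_m(x)$ is related to a point of $B_n(y)$. Write $A\le B$ if some simulation relates each point of $A$ to a point of $B$. This relation is transitive. A point is never simulated by one of smaller rank.

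**Definition 7** A plain term $t$ *describes* an open set $U\subseteq X$ if $U_\chi\le t[\chi]$ for every $\chi$, and $t[\chi]\le U_\chi$ for a comeager set of $\chi$. Here $U_\chi$ is $U$ colored by $\chi$.

**Theorem 6** *If $\mathrm{ht}(X)<\omega^\omega$, every open $U\subseteq X$ is described by a plain layered term.*

PROOF. Use induction on $\mathrm{ht}(U)$. The empty set is described by $0$.

Fix $x\in U$. By induction, some $r_n$ describes $B_n(x)$. We have $r_{n+1}[\chi]\le r_n[\chi]$ for comeager many $\chi$. Since only finitely many atoms are involved, this holds for all $\chi$.

We claim that the sequence stabilizes, simultaneously for all $\chi$. Otherwise pass to a subsequence such that each inequality $r_i[\chi]\le r_{i+1}[\chi]$ fails for some $\chi$. Choose $k_i$ above the names of the free atoms of $r_i$ and $r_{i+1}$. Theorem 3 gives $i<j$ and a witness $\psi$ from $r_i$ to $r_j$ agreeing with $\mathrm{id}_{k_i}$. For any $\chi$, let $\chi'$ equal $\chi\circ\psi$ on $\mathrm{dom}\,\psi$ and $\chi$ elsewhere. Then
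$$r_i[\chi]\le r_j[\chi']\le r_{i+1}[\chi']=r_{i+1}[\chi],$$
a contradiction. Thus one term $t_x$ describes $B_n(x)$ for all large $n$.

Let $D_\chi$ be the sum of the diagrams $(x\cdot t_x)[\chi]$, for $x\in U$. By the definition of simulation, $U_\chi\le D_\chi$ always, and $D_\chi\le U_\chi$ for comeager many $\chi$. It remains to replace this sum by one term.

Enumerate $U$, and let $s_n$ be the sum of the terms $x\cdot t_x$ for the first $n$ entries. Apply Corollary 1(b) to $(s_n)$, obtaining $K$. Let $\bar s_n$ result from binding every free atom of $s_n$ outside $K$, with $R=\emptyset$. Clearly $D_\chi\le\sum_n\bar s_n[\chi]$.

For the reverse inequality, fix an index $i$ as in Corollary 1(b), and fix values for the atoms of $s_i$ outside $K$. Suppose $\chi$ has been specified on a finite set $F\supseteq K$. Take a witness $\psi$ from $s_i$ to some $s_j$ for this $F$. For $w\in\mathrm{dom}\,\psi-F$, let $\chi(w)$ be the value of $\psi(w)$, or any number if that value is $\bot$. For every completion of $\chi$, the chosen summand of $\bar s_i[\chi]$ is at most $s_j[\chi]\le D_\chi$.

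So each of countably many requirements holds on a dense open set. The indices $i$ are unbounded and the $\bar s_n$ are nondecreasing. Hence $\sum_n\bar s_n[\chi]\le D_\chi$ for comeager many $\chi$.

The series $\{\bar s_n\}$ has level $0$ over $K$. Its heights are at most $\mathrm{ht}(U)$ for comeager many $\chi$, and therefore for all values of the atoms in $K$. By Theorem 5, a layered term $u$ represents it. Bind $p_0$ and $S_{0,0}$ in $u$, the latter with bound $p_0$. Every legal choice for these binders extends to an environment. So the resulting plain term denotes a diagram equivalent to $\sum_n\bar s_n[\chi]$, and it describes $U$. ∎

**Corollary 2** *If $t$ describes $X$ and $r$ describes $Y$, then $X\le_wY$ iff $t\sqsubseteq r$.*

PROOF. Suppose $t\sqsubseteq r$. A comeager set of colorings contains one with any prescribed finite set of values. So, for a suitable $\chi$,
$$X_{\mathrm{id}}\le t[\mathrm{id}]\le r[\chi]\le Y_\chi.$$
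Put $f(y)=x$ when the resulting simulation relates $x$ to $y$. This is a function, since then $\chi(y)=x$. It is onto, and the simulation condition makes it open. Apply Proposition 1.

Conversely, let $f$ be an open partial map from $Y$ onto $X$. Choose $\chi$ injective on the free atoms of $t$ such that $t[\chi]\le X_\chi$. Let $\chi'$ extend $\chi\circ f$. Relating $f(y)$ to $y$ is a simulation, so
$$t[\chi]\le X_\chi\le Y_{\chi'}\le r[\chi'].$$ ∎

### 4.7 Deciding the Order

**Theorem 7** *The relation $\sqsubseteq$ is decidable.*

PROOF. Up to permutations of colors, there are finitely many assignments to the free atoms of plain terms $t$ and $r$. So fix one. By identifying atoms if necessary, assume that the free atoms of $t$ have distinct values. Put $L=|t|+|r|$.

The inequality between the diagrams is expressed by a game. Player I picks a node of the first diagram, and Player II picks a node of the second with the same color. Each then continues below his or her previous node. The first player unable to move loses. All plays are finite, and the inequality holds just in case II has a winning strategy.

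A node consists of an atom leaf of the syntax tree, values for the binders above it, and a copy number for each loop above it. Every move after a player's first has a *pivot*. This is either a product at which the player passes from left to right, or a loop at which the copy number increases. Data above the pivot are retained, and data below it are chosen anew.

Each choice for a binder creates an *instance* of its variable, which is *live* until it is discarded. Instances are ordered by age. Free atoms are the oldest and are always live.

A set instance $Q$ of II *covers* a set instance $S$ of I if $S$ is older than $Q$ and the counter bounding $S$ is older than the counter bounding $Q$. It *covers* an atom instance $v$ of I if $v$ is older than $Q$, or if $Q$ covers a member of the range of $v$.

*The finite game.* Discard all values and copy numbers. When II creates an atom $w$, she may *link* it to one live atom of I that is covered by every member of the range of $w$. Free atoms are linked when their values agree. A link lasts while both instances are live. A move of II is legal if her leaf atom is linked to his.

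A position records the leaves, the last pivots, the links, the age order of the live instances, and whose turn it is. There are finitely many positions.

In an infinite play, each player has an outermost pivot used infinitely often. It is a loop, and its counter instance is eventually fixed. The player whose counter is younger wins. This depends only on the set of positions visited infinitely often. By the Büchi–Landweber theorem [3], the winner of such a game can be computed and has a winning strategy with finite memory.

Let $P$ be the winner, and let $M$ be the number of pairs of a position and a memory state. We show that $P$ also wins the original game.

*Counters.* For a counter instance $p$ of $P$, let $n(p)$ be the maximum of $1$ and the values of the opponent's counters that are live when $p$ is created. Consider a stretch of play during which $P$ follows the strategy and stays within one execution of a loop $u$ with counter $p$. We bound the number of pivots at $u$.

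For a subterm $a$ of the opponent's term, we find a bound $\beta_a$ valid for any portion of the stretch in which the opponent's leaf and pivots remain within $a$. For a leaf take $1$. For a sum or binder take the maximum over its arguments, and for a product take the sum.

For a loop $a=b^{p'}$, the pivots at $a$ cut the portion into pieces, each with at most $\beta_b$ pivots at $u$. If $p'$ is older than $p$, there are at most $n(p)$ pieces. If $p'$ is younger, at most $M+1$ pieces contain a pivot at $u$. Otherwise two such pieces would begin, just after pivots at $a$, with the same position and memory. Repeating the intervening play forever would then defeat the strategy.

This gives a bound $\beta(n(p))$ that depends only on $n(p)$, $M$, and the terms. Player $P$ chooses
$$p>\beta(n(p))+2^{L+1}L^2n(p),$$
starts each loop at its first copy, and advances one copy at a time. Then $P$ never exhausts a loop.

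*If $P$ is II.* She fills each new set with the live sets of I that it covers and with the values of his live atoms. This takes at most $L\,n(p)$ elements, where $p$ is its bound. She gives a linked atom the value of its partner, and an unlinked atom the value $\bot$. The definition of covering makes these values legal. So she can always reply, and she wins.

*If $P$ is I.* Let $R$ be a nonempty collection of his live sets, and let $n(R)$ be the least $n(p)$ over their bounds $p$. He maintains a reserve $A_R\subseteq\bigcap R$ of size
$$2L(L+1-|R|)\,n(R).$$
Put $A_\emptyset=N$. Call a live set of II *forbidden for $R$* if it covers no member of $R$.

When he creates a set $S$, he chooses $A_{R\cup\{S\}}\subseteq A_R$ for every collection $R$ of his older live sets, avoiding the sets forbidden for $R$. He lets $S$ be the union of these new reserves. Its size is within the bound chosen above.

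These choices are possible because, for nonempty $R$, the forbidden sets meet $A_R$ in at most $L\,n(R)$ elements at any time. Indeed, a forbidden set older than the youngest member of $R$ was avoided when $A_R$ was chosen. A forbidden set younger than all members of $R$ has a bound older than all their bounds, and so has at most $n(R)$ elements.

For a new atom with range $R$, he chooses a value in $A_R$ that avoids the forbidden sets and the values of all live atoms. The same estimate shows that one exists.

Translate II's moves into the finite game by linking each new atom to the live atom of I with the same value, if there is one. These links are legal: a live set of II that contains the value of a live atom of I covers that atom. Moreover, I never gives a new atom the value of a live atom of II. So equal colors at the leaves always come from a link. Every real reply is therefore legal in the finite game. Player I can follow his strategy without getting stuck, and he wins. ∎

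### 4.8 Consequences and Limits of the Classification

PROOF OF THEOREM 1. *FIN* is identifiable and has no isolated points. The first assertion therefore follows from Propositions 1 and 2 and Lemma 1.

For scattered $X$, the class $X^{(\lambda(X))}$ has height below $\omega^\omega$. Let $t(X)$ describe it, by Theorem 6.

If $\lambda(X)<\lambda(Y)$, then
$$\omega\cdot\mathrm{ht}(X)<\lambda(X)+\omega^\omega\le\mathrm{ht}(Y).$$
So $X\le_wY$ by Theorem 2(a), and $Y\not\le_wX$ by Lemma 1. If $\lambda(X)=\lambda(Y)$, apply Theorem 2(b) and Corollary 2. The last assertion is Theorem 7 together with Corollary 1(d). ∎

**Corollary 3** *The weak degrees of classes of height below $\omega^\omega$ form a countable partial order $\mathcal D$. The weak degrees of all identifiable classes consist of $\omega_1$ consecutive copies of $\mathcal D$, followed by the degree of FIN.*

PROOF. There are countably many terms. By Theorem 2(b) and (c), the map $X\mapsto X^{(\lambda)}$ induces an isomorphism from the degrees with $\lambda(X)=\lambda$ onto $\mathcal D$. ∎

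**Corollary 4** *The identifiable classes form a wqo under $\le_w$. Hence, for every property of such classes that is preserved downward by $\le_w$, there are finitely many classes $Y_1,\dots,Y_k$ such that $X$ has the property iff no $Y_i$ satisfies $Y_i\le_wX$.*

PROOF. The first assertion follows from Theorem 1. For the second, take representatives of the minimal degrees that lack the property. ∎

Finite antichains of every size do occur. For $1\le k\le n$, take a chain of $k$ languages and add $2(n-k)$ languages incomparable with all the others. As $k$ grows, the height increases and the cardinality decreases. By Proposition 1 and Lemma 1, these $n$ classes are pairwise incomparable.

The results also apply to identification from informants and to identification of functions. An informant for $x$ is a text for the graph of its characteristic function, and a function can likewise be replaced by its graph.

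Finally, the classification depends both on the oracle and on the use of weak reduction.

**Proposition 3**

(a) *Under computable weak reduction, the subclasses of SINGLE contain an infinite antichain.*

(b) *Every analytic quasi-order Borel reduces to strong reducibility with oracles, restricted to classes identifiable with one mind change.*

PROOF. For (a), consider a computable reduction from $\{\{n\}\mid n\in A\}$ to $\{\{n\}\mid n\in B\}$. Let $h(n)$ be the first number that $\Theta$ outputs on $n,n,\dots$. Then $h$ is partial computable and maps $A$ injectively into $B$.

For fixed $h$, such pairs $(A,B)$ form a nowhere dense set. Given finitely much information about $A$ and $B$, we can add to $A$ a number where $h$ diverges, or two numbers with the same image, or a number whose image we exclude from $B$. So comeager many sequences of sets yield antichains.

For (b), let $G$ be a connected acyclic graph on $N$. Let $X_G$ consist of all singletons and all edges of $G$. This class is identifiable with one mind change.

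A strong reduction induces an injective map on languages that preserves inclusion [13, Lemma 1]. From $X_G$ to $X_H$, such a map sends vertices to vertices and edges to edges. Since the graphs are trees, it embeds $G$ in $H$. Conversely, an embedding applied to each datum gives a strong reduction. Louveau and Rosendal [15] proved that every analytic quasi-order Borel reduces to embeddability between such trees. ∎

## 5 Conclusion

Once computational obstacles are set aside, the weak degree of an incomplete learning problem is determined by one ordinal and one finite program, and programs can be compared mechanically. The coincidences observed in [13] reflect a general fact: below height $\omega^\omega$ there are only countably many degrees, and all further incomplete degrees repeat their pattern. Strong reduction, in contrast, reaches the full complexity of analytic quasi-orders with a single mind change.

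Our passage from a class to its term is not effective, and we have not characterized the terms that arise from classes. It would be useful to compute the term from a finite presentation of a class, such as an automatic family. Theorem 7 would then decide weak reducibility with oracles between classes of height below $\omega^\omega$ so presented.
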